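# Deterministic Uncertainty Propagation with Vanishing Worst-Case Error in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic model-based reinforcement learning needs the mean and variance of a neural critic under a Gaussian next state. Layerwise moment matching estimates them without sampling, but its error can be as large as the uncertainty it propagates. We give a deterministic algorithm that attains any accuracy for arbitrary weights and 1-Lipschitz activations. For an $L$-layer network of width $m$, it computes the output mean and covariance to Wasserstein error $\varepsilon S$ in $2^{\mathrm{poly}(L/\varepsilon)}m^{O(1)}$ operations. Here $S$ is the Frobenius norm of the first layer times the spectral norms of the others, and the exponent of $m$ is an absolute constant. Polynomial time therefore gives error $S/(\log m)^{\Omega(1)}$, even at slowly growing depth. For residual networks and discretized neural SDEs of bounded total weight, the cost is polynomial in the depth. A subexponential dependence on $1/\varepsilon$, or a spectral norm in the first layer, would derandomize depth-two majority circuits in subexponential time.

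## 1 Introduction

Pessimistic value iteration subtracts an uncertainty penalty from each Bellman target (Jin et al., 2021). With a Gaussian transition model, the target and the penalty are the mean and standard deviation of a network under Gaussian input. Sun et al. (2023) estimate them by sampling. Akgül, Haußmann and Kandemir (2024) replace sampling by layerwise moment matching in their MOMBO algorithm, and emphasize that the resulting guarantee has no failure probability.

That guarantee cannot be tightened by spending more computation. Later analyses obtain small errors for one hidden layer (Thompson and McCrory, 2026), for vanishing input variance (Kuang and Lin, 2026), or for random weights (Wu et al., 2026). A trained critic need not satisfy any of these conditions. Quantizing the input works for all weights, but needs exponentially many points in high dimension.

We ask how accurately a deterministic polynomial-time algorithm can propagate uncertainty through an arbitrary network. Our contributions are:

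*(i)* We introduce *Block Moment Propagation* (BMP), an approximation scheme whose polynomial exponent depends on neither accuracy nor depth (Theorem 2). It covers feedforward networks, residual networks of unbounded depth, and contractive recurrent networks.

*(ii)* We show that its dependence on accuracy and its error scale cannot be substantially improved without a new derandomization of threshold circuits (Theorem 1).

*(iii)* We derive a deterministic suboptimality bound for pessimistic value iteration in which the propagation error is arbitrarily small (Corollary 3).

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of the entries of a vector, matrix or tensor, and also for cardinality. For a random $v$, let $\|v\|^2=\mathbb E|v|^2$ and $\bar v=v-\mathbb Ev$. Let $\mathcal G(F)=\mathcal N(\mathbb EF,\operatorname{Cov}F)$. Coupling by the Gaussian that has the joint mean and covariance of $(F,F')$ gives Gelbrich's (1990) inequality
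$$W_2(\mathcal G(F),\mathcal G(F'))\le\|F-F'\|.\tag{1}$$
For scalar Gaussians, $W_2^2$ is the squared difference of the means plus the squared difference of the standard deviations.

**Networks.** The input is $X\sim\mathcal N(0,I_n)$. Any other mean and covariance are absorbed into the first layer. Activations act coordinatewise, are 1-Lipschitz, and may differ between neurons. All dimensions are at most $m$. An $L$-layer perceptron (MLP) and its *scale* are
$$z_1=A_1X+b_1,\quad z_{l+1}=A_{l+1}\phi(z_l)+b_{l+1},\quad F=z_L,\qquad S=\|A_1\|_F\prod_{l=2}^L\|A_l\|_{\rm op}.$$
To treat different architectures together, we use the implicit form (El Ghaoui et al., 2021)
$$h=\phi(Wh+AX+b),\qquad F=Ch+C_0X+b_0,\qquad \|W\|_{\rm op}\le1-1/\Lambda,\tag{2}$$
where $\Lambda\ge1$. The fixed point $h=h(X)$ is unique. We assume the noise-free value $h(0)$ is given. For an acyclic network it costs one forward pass.

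**Scope and problem statement.** We want to approximate $\mathcal G(F)$ deterministically from the weights. We count unit-cost real operations, including elementary functions and evaluations of activations.

## 3 Limits of deterministic propagation

Layerwise Gaussian approximation can err by $\Omega(S)$ even at width one. The network $\mathrm{ReLU}(-\mathrm{ReLU}(X))$ vanishes identically and has $S=1$. Replacing $\mathrm{ReLU}(X)$ by a normal variable gives it a positive mean.

The mean of $N$ Monte Carlo samples has root mean square error at most $S/\sqrt N$ by the Poincaré inequality, with equality for $F=A_1X$. An error of $\varepsilon S$ is thus the worst-case guarantee of $1/\varepsilon^2$ samples. The next result limits how many samples we can currently hope to replace.

**Theorem 1** *(Derandomization barrier).* *Consider ReLU MLPs with three hidden layers, rational weights and scalar output. Suppose a deterministic Turing machine approximates $\mathbb EF$ in one of these ways:*

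*(a) within $\varepsilon S$, in time $2^{(1/\varepsilon)^{o(1)}}$ times a polynomial in the input length;*

*(b) within $S/(\log m)^{\omega(1)}$, in polynomial time;*

*(c) within $\prod_{l=1}^L\|A_l\|_{\rm op}$, in polynomial time.*

*Then, for every $\delta>0$, the acceptance probability of polynomial-size depth-two majority circuits on $n$ inputs can be approximated deterministically within any $1/\mathrm{poly}(n)$ in time $2^{O(n^\delta)}$.*

We know of no such subexponential algorithm. Even time $2^n/n^{\omega(1)}$ for this task implies that NEXP has no polynomial-size depth-two threshold circuits (Chen and Williams, 2019). All proofs are in Appendix B.

## 4 BMP: Block moment propagation

Fix $K\ge2$ and write $X=K^{-1/2}(Y_1+\dots+Y_K)$ with independent standard Gaussian *blocks* $Y_j\in\mathbb R^n$. A function is *block-affine* if it is affine in each block separately. It is then a tensor in $(\mathbb R^{n+1})^{\otimes K}$. Its $L^2$ norm is the Euclidean norm of that tensor, and its mean is its value at zero. Let $\Pi$ be the orthogonal projection onto block-affine functions. BMP approximately applies $\Pi$ after each activation.

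**Lemma 1** *(Projection error).* *Every Lipschitz map $h$ satisfies $\|h(X)-\Pi h(X)\|^2\le(2K)^{-1/2}\,\mathbb E|\nabla h(X)|^2$.*

A projected neuron has $(n+1)^K$ coefficients, so we must store and update it implicitly.

**Circuits.** A *tree* is a rooted binary tree with labelled leaves. We identify each node with the set of labels below it. The restriction of $\tau$ to a set $D$ is $\tau|_D=\{u\cap D:u\in\tau\}\setminus\{\emptyset\}$.

A *$\tau$-circuit of width $r$* assigns a list of at most $r$ tensors to each node. A leaf holds explicit vectors in a Euclidean space. Each item at an inner node is specified as a linear combination of products $a\otimes b$, with $a$ and $b$ from the lists of its two children. The items at the root are the outputs.

Activations create circuits on different trees, and we need to contract these against each other.

**Lemma 2** *(Contraction across trees).* *Take two or four tensors $T_a$, given by circuits of width $r$ on arbitrary trees with at most $K$ leaves of dimension at most $N$. Pair up all their legs, with each pair joining different tensors. The resulting scalar can be computed deterministically within $\eta\prod_a|T_a|$ in $\mathrm{poly}(K,N,r,1/\eta)$ operations.*

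**Decompositions.** A *decomposition* of a block-affine vector $p=(p_k)_{k\le m}$ is an expression $p=\sum_\tau p_\tau$ over trees on $[K]$, where one $\tau$-circuit outputs all coordinates of $p_\tau$. Its width is the largest circuit width. We centre a decomposition by centring every summand.

Summands may cancel, which would make the error in Lemma 2 large relative to their sum. We track this as follows. For a tree $\omega$ on a possibly empty set $D\subseteq[K]$, and for $\kappa\ge1$, put
$$p^\omega=\sum_{\tau:\ \tau|_D=\omega}p_\tau,\qquad N_\kappa(p)^2=\sum_\omega\kappa^{-2|\omega|}\|p^\omega\|^2,$$
where $|\omega|=|D|$. In particular $p^\emptyset=p$. The norm $N_\kappa$ does not increase under centring. It satisfies $N_\kappa(Wp)\le\|W\|_{\rm op}N_\kappa(p)$ and, for $t\ge1$,
$$\|p\|\le N_\kappa(p),\qquad\|p_\tau\|\le\kappa^KN_\kappa(p),\qquad N_{t\kappa}(p)^2\le\|p\|^2+t^{-2}N_\kappa(p)^2.\tag{3}$$

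Call a quantity *moderate* if it is at most $2^{K^{O(1)}}$ with an absolute implied constant. Moderate bounds never depend on the network, the dimensions, the circuit width or $\kappa$.

**Lemma 3** *(Activation step).* *There is a moderate $M\ge1$ with the following property. Let $q$ have a decomposition of width $r\ge m$ with $N_\kappa(q_k)\le1$ for all $k$. Let $\psi_k$ be 1-Lipschitz with $\psi_k(0)=0$, and let $(a_k)$ be probability weights. In $\mathrm{poly}(M,\kappa^K,r,n)$ operations one can deterministically compute a decomposed vector $g$ of width at most $Mr$ such that*
$$N_\kappa(g_k)\le M\ \text{ for all }k,\qquad\sum_ka_k\|g_k-\Pi\psi_k(q_k)\|^2\le K^{-2}.$$

The coefficients of $\Pi\psi_k(q_k)$ are expected derivatives, and derivatives at a fixed point have small circuits. We use Lemma 2 to choose moderately many points at which averaging is accurate for most neurons. The same points serve all neurons, so the width grows by a factor independent of $m$.

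**Algorithm 1 (BMP).** The input is a network (2) with $\|A\|_F=1$ and an accuracy $\varepsilon\in(0,1)$.

1. Set $K=\lceil(14\Lambda^2/\varepsilon)^4\rceil$, $v=h(0)$ and $\kappa=\sqrt K$.
2. Repeat $\lceil\Lambda\log(4\Lambda/\varepsilon)\rceil$ times:
   - Set $p=Wv+AX+b$ and $\mu=\mathbb Ep$.
   - Compute $s_k>0$ with $N_\kappa(\bar p_k)^2\le s_k^2\le N_\kappa(\bar p_k)^2+1/m$.
   - Apply Lemma 3 with $q_k=\bar p_k/s_k$, $a_k=s_k^2/|s|^2$ and $\psi_k(t)=(\phi_k(\mu_k+s_kt)-\phi_k(\mu_k))/s_k$.
   - Set $v_k\leftarrow\phi_k(\mu_k)+s_kg_k$ and $\kappa\leftarrow6M\kappa$.
3. Return the mean of $Cv+C_0X+b_0$ and the estimate of its covariance described in Appendix B.4.

### 4.1 Theoretical analysis of block moment propagation

**Theorem 2** *(Deterministic approximation scheme).* *For every network (2) and every $\varepsilon\in(0,1)$, BMP returns $\hat\mu$ and $\hat\Sigma$ with*
$$W_2\big(\mathcal N(\hat\mu,\hat\Sigma),\mathcal G(F)\big)\le\varepsilon\,\|C\|_{\rm op}\|A\|_F$$
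*in $2^{\mathrm{poly}(\Lambda/\varepsilon)}m^{O(1)}$ operations. All implied constants are absolute.*

## 5 Consequences

**Corollary 1** *(Feedforward networks).* *For every $L$-layer MLP, $\mathcal G(F)$ can be computed deterministically to $W_2$ error $\varepsilon S$ in $2^{\mathrm{poly}(L/\varepsilon)}m^{O(1)}$ operations. In particular, for an absolute $c>0$, polynomial time gives error $S/(\log m)^c$ at every depth $L\le(\log m)^c$.*

Polynomial time thus replaces a power of $\log m$ samples. Theorem 1(b) identifies the obstacle to replacing more than every such power.

**Corollary 2** *(Residual networks of any depth).* *Let*
$$x_{t+1}=x_t+A_t\phi(B_tx_t+b_t)+\xi_t\qquad(0\le t<H),$$
*where $x_0,\xi_0,\xi_1,\dots$ are independent Gaussian vectors whose covariance traces sum to $\nu$. Suppose $\sum_t\|A_t\|_{\rm op}\|B_t\|_{\rm op}\le c$ with $c\ge1$. Then $\mathcal G(x_H)$ can be computed deterministically to $W_2$ error $\varepsilon\sqrt\nu$ in $2^{\mathrm{poly}(e^c/\varepsilon)}(mH)^{O(1)}$ operations.*

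This includes Euler discretizations, at any step size, of neural SDEs with additive noise and a one-hidden-layer drift.

For offline reinforcement learning, consider an MDP with horizon $H$, known reward $r$, discount $\gamma\le1$ and transition kernel $P$. Let $\widehat P$ be a Gaussian model with $\chi^2(P(\cdot|s,a)\,\|\,\widehat P(\cdot|s,a))\le\beta(s,a)^2$. Let $V_{H+1}=0$, and let each $V_h(s)=Q_h(s,\pi_h(s))$ be an MLP. At each $(s,a)$, apply Corollary 1 to $V_{h+1}$ under $\widehat P(\cdot|s,a)$. Denote the returned mean and standard deviation by $\hat\mu_h$ and $\hat\sigma_h$, and the scale by $S_h$.

**Corollary 3** *(Suboptimality).* *Suppose each $Q_h$ is uniformly within $\zeta$ of*
$$r+\gamma\big(\hat\mu_h-\beta\hat\sigma_h-(1+\beta)\varepsilon S_h\big),$$
*and $V_h(s)\ge\sup_aQ_h(s,a)-\zeta$. Then, from every initial state,*
$$\mathrm{SubOpt}(\pi)\le2\sum_{h=1}^H\gamma^h\,\mathbb E_{\pi^*}\Big[\beta\,\mathrm{std}_{\widehat P}(V_{h+1})+(1+2\beta)\varepsilon S_h\Big]+3H\zeta .$$

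## 6 Conclusion

Deterministic propagation can have vanishing worst-case error at polynomial cost. This requires no randomness in the weights, no smoothness of the activations and no smallness of the noise.

**Limitations.** The constants and the polynomial exponent are far too large for training, and we report no experiments. For a scalar output, sampling has the smaller error scale in Theorem 1(c), which we do not match. Theorem 1 is a barrier and not an impossibility result, since standard derandomization conjectures predict that better algorithms exist. Theorem 2 counts real operations, and we do not give a bit-level analysis.

# Appendix

## A Related work

**Uncertainty propagation.** Layerwise Gaussian approximation goes back to Frey and Hinton (1999). It has been developed for covariances (Wright et al., 2024), neural SDEs (Look et al., 2023) and Bellman targets (Akgül et al., 2024). Kuang and Lin (2026) give exact layer formulas and a small-variance error bound for smooth activations. Figueiredo et al. (2025) obtain Wasserstein guarantees by quantization, and Feischl et al. (2026) reduce quadrature to #SAT. Wu et al. (2026) prove inverse-polynomial error for cumulant propagation with random weights and polynomial activations. Their accuracy is much better than ours, but it does not cover worst-case networks.

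**Derandomization.** The closest result is that of De and Servedio (2014). They approximate the probability that a degree-$d$ polynomial is positive in time $O_{d,\varepsilon}(1)\,\mathrm{poly}(n^d)$, using the large singular directions of its coefficient tensors. A network needs degree growing with $1/\varepsilon$, so this approach puts the accuracy in the exponent of $n$. The same is true of generators based on matching moments (Kelley and Meka, 2022; Diakonikolas and Kane, 2026). Splitting a Gaussian into blocks and replacing them one at a time is standard in that literature (Kane, 2011). Ghazi et al. (2018) reduce the dimension of Gaussian polynomials with random matrices. Our greedy selection is the usual derandomization of Maurey's sampling argument.

**Tensor networks.** Our circuits are the hierarchical format of Hackbusch and Kühn (2009). Lemma 4 below uses an energy decrement in the style of Frieze and Kannan (1999). Heddes et al. (2026) give randomized sketches for contraction at the error scale of Lemma 2.

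## B Theoretical analysis

### B.1 Prerequisites

We use three known facts.

- **Hypercontractivity.** A Hilbert-valued polynomial $P$ of degree at most $K$ in standard Gaussians satisfies $(\mathbb E|P|^s)^{1/s}\le(s-1)^{K/2}\|P\|$ for $s\ge2$.
- **Limited independence** (Alon et al., 1986). There is an explicit multiset $\Omega\subseteq\{\pm1\}^n$ of size $O(n^2)$ whose uniform distribution has 4-wise independent unbiased coordinates.
- **Fourier shapes** (Gopalan et al., 2018, Theorem 1.1). There is an explicit generator with values in $[Q]^R$ and seed length $O(\log(QR/\eta)(\log\log(QR/\eta))^2)$. It reproduces within $\eta$ the uniform expectation of every product $\prod_if_i(x_i)$ of complex functions with $|f_i|\le1$.

Circuits on a common tree $\tau$ admit an exact calculus. Linear combinations add widths, by concatenating lists. Leafwise tensor products multiply widths. Linear maps at the leaves preserve width. A leaf with space $\mathbb R$ can be inserted or absorbed, so circuits on restrictions of $\tau$ are also $\tau$-circuits.

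Consequently, a bounded number of such circuits can be contracted exactly in polynomial time, provided only legs with equal labels are joined. We call this *same-tree contraction*.

Write $T_{(u)}$ for the flattening of $T$ whose rows are indexed by the legs in $u$. If $u$ is a node of a width-$r$ circuit for $T$, then $T_{(u)}$ has rank at most $r$.

*Proof of Lemma 1.* Let $w$ be a unit vector. The Hermite addition formula shows that $\Pi\mathrm{He}_d(w\cdot X)$ equals $d!K^{-d/2}$ times the $d$-th elementary symmetric polynomial in the variables $w\cdot Y_j$. The functions $\mathrm{He}_d(w\cdot X)$ span the $d$-th Hermite space. On that space, $\Pi$ therefore multiplies inner products by $K(K-1)\cdots(K-d+1)/K^d$.

The fraction of squared norm lost is at most $\min\{1,d^2/(2K)\}\le d/\sqrt{2K}$. Different degrees remain orthogonal. Finally, the Hermite components of $h$ satisfy $\sum_dd\|h_d\|^2=\mathbb E|\nabla h|^2$. ∎

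**Lemma 4** *(Heavy subspace).* *Let $T$ be given by a $\tau$-circuit, with $|T|\le1$. Let $u$ be any set of leaves and let $\theta\in(0,1)$. In time polynomial in the circuit size and $1/\theta$, one can find at most $\theta^{-4}$ orthonormal tensors, given by $\tau|_u$-circuits of polynomial width, whose span has a projection $P$ with*
$$\|(I-P)T_{(u)}\|_{\rm op}\le\theta.$$

*Proof.* We maintain a span of columns of $T_{(u)}$, initially zero. Each column is a $\tau|_u$-circuit. Hence the residual $E=(I-P)T_{(u)}$ is a $\tau$-circuit whose width is polynomial in the original width and the number of chosen columns.

Stop if $|E^\top E|^2\le\theta^4$, which implies $\|E\|_{\rm op}\le\theta$. Otherwise, since $|E|\le1$, the columns $E_J$ satisfy
$$\sum_J\big(|E^\top E_J|^2-\theta^4|E_J|^2\big)>0 .$$
Fix the coordinates of the multi-index $J$ one at a time, keeping the remaining sum positive. Each partial sum is a same-tree contraction. This finds a positive term.

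Adding that column to the span decreases $|E|^2$ by $|E^\top E_J|^2/|E_J|^2>\theta^4$. There are therefore at most $\theta^{-4}$ rounds. ∎

### B.2 Proof of Lemma 2

Norms are computable exactly, so assume all tensors have norm one.

**Two tensors.** Relabel the legs so that the target is $\langle T,T'\rangle$. For each node $u$ of the tree of $T$, apply Lemma 4 to $T'$ and $u$, obtaining $P_u$.

Start with $\widetilde T=T$ and visit children before parents. At node $u$, apply $P_u$ to the legs of $\widetilde T$ in $u$. Every earlier projection acted inside $u$ or inside its complement. Thus, just before this step, $\widetilde T_{(u)}$ has rank at most $r$, norm at most one, and nuclear norm at most $\sqrt r$. The step changes the inner product by at most
$$\big|\langle\widetilde T_{(u)},(I-P_u)T'_{(u)}\rangle\big|\le\sqrt r\,\theta.$$
With $\theta=\eta/(2K\sqrt r)$, the total change is at most $\eta$.

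The final inner product can be computed exactly. Store the projected list at $u$ by its coordinates in the basis $(e^u_i)$ from Lemma 4. Passing from children $u_1,u_2$ to $u$ requires only the numbers $\langle e^u_i,e^{u_1}_j\otimes e^{u_2}_k\rangle$. At the root we also need $\langle e^u_i,T'\rangle$. All of these are same-tree contractions on the tree of $T'$.

**Four tensors.** For each ordered pair $a\ne b$, apply Lemma 4 to $T_a$ and the legs it shares with $T_b$, obtaining $P_{ab}$. If they share no legs, use the identity on $\mathbb R$. Insert the twelve projections one at a time.

Inserting $P_{ab}$ changes the value by $\operatorname{tr}(E^\top E'E'')$. Here $E$ is the flattened residual of the current $T_a$, $E'$ is a flattening of the current $T_b$, and $E''$ is the contraction of the other two tensors. We have $\|E\|_{\rm op}\le\theta$ and $|E'|,|E''|\le1$, so the change is at most $\theta$.

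Now expand in the twelve bases. This gives at most $\theta^{-48}$ terms, each a product of ten numbers in $[-1,1]$. Four are coordinates of the tensors $T_a$, computed by same-tree contraction. The other six are inner products between a basis tensor of $P_{ab}$ and one of $P_{ba}$. Estimate these within $\theta^{49}$ by the two-tensor case, and clip them to $[-1,1]$. The total error is at most $18\theta$. Take $\theta=\eta/18$. ∎

### B.3 Proof of Lemma 3

The numbers of trees on subsets of $[K]$ and of partitions of such subsets are moderate. The symbols $M_0,M_1,\dots$ denote moderate quantities. We drop the neuron index $k$ when only one neuron is involved.

**Step 1: Smoothing and derivatives.** Extend $\psi|_{[-\ell,\ell]}$ by reflection to a $4\ell$-periodic 1-Lipschitz function. The extension differs from $\psi(t)$ by at most $2t^2/\ell$. By hypercontractivity, its $L^2$ error at $q$ is at most $2\cdot3^K/\ell$.

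Choose $\ell$ moderate and take a Fejér mean of moderate order, computing its coefficients by Riemann sums. We obtain a real trigonometric polynomial $\tilde\psi(t)=\sum_\lambda c_\lambda e^{i\lambda t}$ with
$$\|\tilde\psi(q)-\psi(q)\|\le1/(4K).\tag{4}$$
Its number of terms, its frequencies and its coefficients are moderate.

For $B\subseteq[K]$, let $\nabla_B$ take one derivative in each block of $B$. Gaussian integration by parts and the chain rule give $\Pi\tilde\psi(q)=\mathbb EJ(Y)$, where $J(x)$ is the block-affine function
$$J(x):\ y\longmapsto\sum_\pi\tilde\psi^{(|\pi|)}(q(x))\prod_{B\in\pi}\nabla_Bq(x)[y_B].\tag{5}$$
The sum runs over all partitions $\pi$ of subsets of $[K]$, including the empty partition. We regard $J(x)$ as a coefficient tensor. The goal is to replace its expectation by a short average.

Define the vector-valued block-affine function
$$\Phi(x)=\big(\kappa^{-|\omega|}\nabla_Bq^\omega(x)\big)_{B\subseteq[K],\ \omega}.$$
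Each coefficient of $q^\omega$ occurs in at most $2^K$ derivatives, so $\mathbb E|\Phi(Y)|^2\le2^K$.

We have $J=\Psi(\Phi)$, where $\Psi$ uses only the coordinates with $\omega=\emptyset$. Extend its second derivative linearly to matrices $Z$. Then
$$|D^2\Psi(w)[Z]|\le M_1(1+|w|)^K|Z|.\tag{6}$$
Indeed, each term is a derivative of $\tilde\psi$ times the tensor product of one submatrix of $Z$ with at most $K$ components of $w$. No trace of $Z$ occurs, so the bound does not depend on the dimension.

**Step 2: Deterministic dimension reduction.** We successively replace $Y_j$ by $G_jZ_j$, where $Z_j\sim\mathcal N(0,I_R)$ and $R$ is moderate. The matrices $G_j$ are shared by all neurons, and some neurons are discarded. After $j$ replacements, every surviving neuron will satisfy
$$\mathbb E|\Phi_k|^2\le2^K+j\le2^{K+1}.\tag{7}$$

At stage $j$, write $\Phi_k=c_k+U_ky_j$, where $c_k$ and $U_k$ depend on the other blocks. Expectations refer to the current law of those blocks. By (7) and hypercontractivity, $\mathbb E|U_k|^4\le9^K4^{K+1}$. For $y\in\Omega$, define
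$$\zeta_k(y)=\big(U_kyy^\top U_k^\top,\ \mathbb E|U_ky|^2\big),\qquad\xi_k(y)=\zeta_k(y)-\operatorname{avg}_\Omega\zeta_k .$$
These lie in the Hilbert space of pairs consisting of a square-integrable random matrix and a real number. Four-wise independence gives $\operatorname{avg}_\Omega|U_ky|^4\le3|U_k|^4$. Hence
$$\operatorname{avg}_\Omega\|\xi_k\|^2\le M_0:=6\cdot9^K4^{K+1}.$$

*Computing inner products.* We claim that $\langle\xi_k(y),\xi_k(y')\rangle$ can be estimated within any $\eta$ in $\mathrm{poly}(2^{K^{O(1)}},\kappa^K,r,n,R,1/\eta)$ operations. It suffices to estimate
$$\langle\zeta_k(y),\zeta_k(y')\rangle=\mathbb E\langle U_ky,U_ky'\rangle^2+\mathbb E|U_ky|^2\;\mathbb E|U_ky'|^2.$$

Expand each component of $U_ky$ into the summands $\nabla_{B\cup\{j\}}q_{k,\tau}[y]$, where $j\notin B$ and $y$ is inserted in leg $j$. After the earlier substitutions, the coefficient tensor of each summand is a circuit of width $r$. By (7), its norm is at most $\sqrt n\,\kappa^K2^{(K+1)/2}$.

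In each block, we must average a product of at most four affine forms. By Isserlis' formula, this is a sum over at most ten partial matchings. Matched forms contribute the inner product of their linear parts, and unmatched forms contribute their constant terms. Thus each expectation is a moderate sum of contractions covered by Lemma 2. This proves the claim.

*Selecting directions.* Choose $y^1,\dots,y^R\in\Omega$ greedily for the potential
$$\sum_ka_k\Big\|\sum_s\xi_k(y^s)\Big\|^2,$$
summed over the surviving neurons. Since $\xi_k$ averages to zero, the next choice increases the potential by at most $M_0$ on average. Minimizing estimates accurate to $1/2$ increases it by at most $M_0+1$.

Put $G_j=R^{-1/2}(y^1\cdots y^R)$ and $\Delta=G_jG_j^\top-I$. As $\operatorname{avg}_\Omega yy^\top=I$, we obtain
$$d_k^2:=\mathbb E|U_k\Delta U_k^\top|^2+\big(\mathbb E\operatorname{tr}U_k\Delta U_k^\top\big)^2,\qquad\sum_ka_kd_k^2\le\frac{M_0+1}R.$$

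Let $\delta\le1$ be a tolerance fixed below. Estimate each $d_k^2$ within $\delta^2/4$, and discard neuron $k$ if the estimate exceeds $\delta^2/2$. Survivors have $d_k\le\delta$. The discarded weight is at most $4(M_0+1)/(R\delta^2)$. The replacement changes $\mathbb E|\Phi_k|^2$ by $\mathbb E\operatorname{tr}U_k\Delta U_k^\top$, so (7) is preserved.

*Bounding the error.* Give block $j$ the law $\mathcal N(0,I+t\Delta)$ for $0\le t\le1$. Gaussian interpolation gives
$$\frac d{dt}\,\mathbb E\Psi_k(\Phi_k)=\tfrac12\,\mathbb E\,D^2\Psi_k(\Phi_k)[U_k\Delta U_k^\top].$$
The quantity $\mathbb E|\Phi_k|^2$ is affine in $t$, so it stays at most $2^{K+1}$. By (6), Cauchy–Schwarz and hypercontractivity, the derivative has norm at most $M_2\delta$. Here $M_2\ge1$ does not depend on $R$ or $\delta$.

Set $\delta=1/(8K^2M_2)$ and $R=\lceil8K^3(M_0+1)/\delta^2\rceil$. Over all $K$ stages, $\mathbb EJ_k$ changes by at most $1/(8K)$ for each survivor. The total discarded weight is at most $1/(2K^2)$.

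**Step 3: Integration in the reduced space.** For a survivor, $\Phi$ is now block-affine in $Z\in\mathbb R^{KR}$. It has $(R+1)^K$ vector coefficients, each of norm at most $2^{(K+1)/2}$ by (7). Expanding (5) therefore gives
$$J=\sum_{\lambda,\alpha}w_{\lambda\alpha}f_{\lambda\alpha}(Z),\qquad f_{\lambda\alpha}(Z)=Z^\alpha e^{i\lambda q},\qquad\sum_{\lambda,\alpha}|w_{\lambda\alpha}|\le M_3,$$
where each monomial $Z^\alpha$ has degree at most $K^2$. It suffices to integrate every $f_{\lambda\alpha}$ within $\eta=1/(8KM_3)$.

Divide $\mathbb R$ into $Q$ intervals of equal Gaussian mass. Round each coordinate of $Z$ to the point of its interval nearest zero, computed within $1/Q$. The bounded intervals have total length $O(\sqrt{\log Q})$, and the two unbounded ones have total mass $2/Q$. The rounding error of a coordinate is thus $O(Q^{-1/4})$ in $L^2$.

The gradient of $f_{\lambda\alpha}$ is at most a moderate multiple of $(1+|Z|)^{K^2+K}$. So a moderate $Q$ makes the change in its expectation at most $\eta/2$. We take $Q$ large enough that all rounded values have modulus at most $Q$.

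When the other blocks are fixed, $q$ is affine in $Z_j$. Hence $Q^{-K^2}f_{\lambda\alpha}$ is a product of univariate functions of the coordinates of $Z_j$, each of modulus at most one. Replace the blocks one at a time by independent outputs of the Fourier-shape generator with error $\eta/(2KQ^{K^2})$. This costs another $\eta/2$, and the seed length is $K^{O(1)}$.

Enumerating all seeds gives one multiset $\mathcal X$ of points $(G_jZ_j)_{j\le K}$, of moderate size. For every survivor,
$$\big|\operatorname{avg}_{\mathcal X}J_k-\Pi\tilde\psi_k(q_k)\big|\le\frac1{4K},\qquad\max_{x\in\mathcal X}|\Phi_k(x)|\le M_4,\tag{8}$$
where we take $M_4\ge1$.

**Step 4: Assembling the output.** Set $g_k=\operatorname{avg}_{\mathcal X}J_k$ for survivors, and $g_k=0$ otherwise. By (4) and (8), a survivor has error at most $1/(2K)$. A discarded neuron has error at most $\|q_k\|\le1$. The weighted squared error is therefore at most $1/(4K^2)+1/(2K^2)\le K^{-2}$.

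To decompose $g$, expand each factor of (5) as $\nabla_Bq=\sum_\tau\nabla_Bq_\tau$. Fix $x$, $\pi$, and one tree $\tau_B$ for each $B\in\pi$. The functions $y\mapsto\nabla_Bq_{k,\tau_B}(x)[y_B]$, for all $k$, are outputs of a single $\tau_B|_B$-circuit of width $r$. It is obtained by keeping linear parts at the leaves in $B$ and evaluating the other leaves at $x$.

Join these circuits in an order depending only on $\pi$, adding constant leaves for the unused blocks. At the new nodes, multiply the outputs neuron by neuron. Finally, scale each output by its scalar coefficient in $g_k$. The result has width $r$. Summing the circuits that lie on equal trees gives a decomposition of width at most a moderate multiple of $r$.

It remains to bound $N_\kappa(g_k)$. Let $\omega$ be a tree on $D$. The restriction to $D$ of a joined tree depends only on $\pi$ and on the trees $\omega_B=\tau_B|_{B\cap D}$. Grouping terms accordingly, $g_k^\omega$ is an average over $x$ of a moderate sum of terms
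$$\tilde\psi_k^{(|\pi|)}(q_k(x))\prod_{B\in\pi}\nabla_Bq_k^{\omega_B}(x)[y_B].$$
By (8), the factor indexed by $B$ has norm at most $\kappa^{|B\cap D|}M_4$. The sets $B$ are disjoint, so the product has norm at most $\kappa^{|D|}M_4^K$. The power of $\kappa$ cancels the weight in $N_\kappa$. Hence $N_\kappa(g_k)$ is moderate.

Choose $M$ to exceed all the moderate bounds above. ∎

### B.4 Proof of Theorem 2

The case $A=0$ is immediate. Otherwise we may assume $\|A\|_F=1$: divide $h$, $A$ and $b$ by $a=\|A\|_F$, multiply $C$ by $a$, and replace $\phi$ by $\phi(a\,\cdot)/a$.

Put $\rho=1-1/\Lambda$. Equation (2) gives $|h(x)-h(x')|\le\Lambda|A(x-x')|$. Therefore $|\nabla h|\le\Lambda$ almost everywhere, and $\|\bar h\|\le\|h-h(0)\|\le\Lambda$.

Let $e_t=\|v-h\|$ after $t$ iterations. We prove by induction that
$$e_t\le\rho^t\Lambda+(1-\rho^t)\varepsilon/2\le\Lambda,\qquad N_\kappa(\bar v)\le3\Lambda.\tag{9}$$
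Both statements hold initially.

Place $AX$ on one fixed tree. Keeping the constant $1$ and the partial sums at each node gives width $m+1$. Since $\kappa\ge\sqrt K$,
$$N_\kappa(AX)^2=(1+\kappa^{-2})^K\le e.$$
Thus $N_\kappa(\bar p)\le5\Lambda$ and $|s|\le6\Lambda$. The numbers $s_k$ can be computed by Lemma 2, because $N_\kappa(\bar p_k)^2$ is a moderate sum of inner products of summands bounded by (3).

Let $v'$ be the next iterate. Lemma 3 gives $\|v'-\Pi\phi(p)\|\le6\Lambda/K$. Also $\|\phi(p)-h\|\le\rho e_t$. By Lemma 1,
$$e_{t+1}\le\rho e_t+\Lambda(2K)^{-1/4}+6\Lambda/K\le\rho e_t+\varepsilon/(2\Lambda).$$
This proves the first part of (9).

Lemma 3 also gives $N_\kappa(\bar v')\le6\Lambda M$, while $\|\bar v'\|\le\|\bar h\|+e_{t+1}\le2\Lambda$. By (3),
$$N_{6M\kappa}(\bar v')^2\le4\Lambda^2+\Lambda^2,$$
which proves the second part. At termination, $\|v-h\|\le3\varepsilon/4$.

The quantities $\mathbb Ev$ and $\operatorname{Cov}(v,X)$ are read off exactly from the constant and linear coefficients of $v$. Use Lemma 2 to compute a symmetric estimate of $\operatorname{Cov}v$ with entrywise error at most $\eta=\varepsilon^2/(32m^2)$, and add $m\eta I$. The result is $\operatorname{Cov}v+E$, where $E\succeq0$ and $\operatorname{tr}E\le\varepsilon^2/16$.

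With $\widehat F=Cv+C_0X+b_0$, we therefore know
$$\hat\mu=\mathbb E\widehat F,\qquad\hat\Sigma=\operatorname{Cov}\widehat F+CEC^\top.$$
By (1), the Wasserstein error is at most $\|C\|_{\rm op}(3\varepsilon/4+\varepsilon/4)$.

There are at most $K$ iterations. Each multiplies $\kappa$ by $6M$ and takes the width from $r$ to $O(M(r+m))$. Thus $\kappa^K$ stays moderate, and the width stays a moderate multiple of $m$. The total cost is $2^{K^{O(1)}}m^{O(1)}$. ∎

### B.5 Proofs of the corollaries

We repeatedly use that rescaling a neuron by $w>0$ replaces its activation by $w\phi(\cdot/w)$, which is still 1-Lipschitz.

*Proof of Corollary 1.* Assume $L\ge2$ and $S>0$, the other cases being immediate. Put $\rho=1-1/L$ and
$$w_l=\rho^{l-1}\Big/\prod_{j=2}^l\|A_j\|_{\rm op}.$$
Stack the vectors $w_l\phi(z_l)$ for $l<L$. This gives the form (2) with $\Lambda=L$. The matrix $W$ has one nonzero block diagonal, with blocks of norm $\rho$. Moreover, $\|A\|_F=\|A_1\|_F$ and $\|C\|_{\rm op}\le e\prod_{l\ge2}\|A_l\|_{\rm op}$. Apply Theorem 2 with accuracy $\varepsilon/e$. ∎

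*Proof of Corollary 2.* Absorb constant branches into the means of the noise, and rescale so that $\|B_t\|_{\rm op}=1$. Let $a_t=\|A_t\|_{\rm op}>0$. Place consecutive intervals $I_t$ of lengths $a_t$ inside $[0,c]$, with midpoints $u_t$. Put $w_t=\sqrt{a_t}\,e^{-2u_t}$.

Stack the vectors $w_t\phi(B_tx_t+b_t)$ and unroll the recursion. For $s<t$, the block $W_{ts}$ equals $w_tB_tA_s/w_s$. By Jensen's inequality,
$$\|W_{ts}\|_{\rm op}\le\sqrt{a_sa_t}\,e^{-2(u_t-u_s)}\le\frac1{\sqrt{a_sa_t}}\int_{I_t}\int_{I_s}e^{-2(y-y')}\,dy'\,dy .$$
The right side is a matrix entry of convolution with $e^{-2y}\mathbf 1_{y>0}$ in the orthonormal family $a_t^{-1/2}\mathbf 1_{I_t}$. That convolution has norm at most $1/2$, so $\|W\|_{\rm op}\le1/2$.

Also $\|A\|_F^2\le\nu\sum_tw_t^2\le c\nu$ and $\|C\|_{\rm op}^2\le\sum_ta_t^2/w_t^2\le ce^{4c}$. Apply Theorem 2 with $\Lambda=2$ and accuracy $\varepsilon/(ce^{2c})$. ∎

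*Proof of Corollary 3.* We follow the decomposition of Jin et al. (2021). Cauchy–Schwarz gives
$$|\mathbb E_PV_{h+1}-\mathbb E_{\widehat P}V_{h+1}|\le\beta\,\mathrm{std}_{\widehat P}(V_{h+1}).$$
Hence $\Gamma_h=\beta\hat\sigma_h+(1+\beta)\varepsilon S_h$ satisfies
$$|\mathbb E_PV_{h+1}-\hat\mu_h|\le\Gamma_h\le\beta\,\mathrm{std}_{\widehat P}(V_{h+1})+(1+2\beta)\varepsilon S_h .$$
The residual $\iota_h=r+\gamma\mathbb E_PV_{h+1}-Q_h$ therefore lies in $[-\zeta,\,2\gamma\Gamma_h+\zeta]$.

Telescoping along $\pi$ gives
$$V_1^\pi-V_1=\sum_h\gamma^{h-1}\mathbb E_\pi\iota_h\ge-H\zeta.$$
Telescoping along $\pi^*$ and using approximate greediness gives
$$V_1^*-V_1\le\sum_h\gamma^{h-1}\mathbb E_{\pi^*}[\iota_h+\zeta].$$
Subtracting the first bound from the second proves the claim. ∎

### B.6 Proof of Theorem 1

Let $\eta=1/\mathrm{poly}(n)$ be the required accuracy, and put $\zeta=\eta/(2n)$. The first hidden layer computes
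$$\mathrm{ReLU}(X_i/\zeta)-\mathrm{ReLU}(X_i/\zeta-1).$$
This equals the uniform bit $\mathbf 1\{X_i>0\}$ except with probability at most $\zeta$.

On Boolean inputs, a majority gate has the form $\mathbf 1\{t\ge1\}=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$. Here $t$ is an affine form with polynomially bounded integer coefficients. Two more hidden layers therefore simulate the circuit. The output always lies in $[0,1]$, so $\mathbb EF$ is within $\eta/2$ of the acceptance probability. All weight norms are $\mathrm{poly}(n)$.

Under (a), choose $\varepsilon=1/\mathrm{poly}(n)$ with $\varepsilon S\le\eta/2$.

Under (b), pad the network with idle neurons to width $m=2^{\lceil n^\delta\rceil}$. The error becomes $n^{-\omega(1)}$ and the time is $2^{O(n^\delta)}$.

Under (c), place $k^2$ copies on independent inputs and output their sum divided by $k$. Every spectral norm is unchanged, while the mean is multiplied by $k$. Taking $k=\mathrm{poly}(n)$ recovers the original mean within $\eta/2$. ∎
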